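\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\ctx}{\mathrm{ctx}}

\title{Two Test Functions Suffice:\\
Leave-One-Out Resets in Jump Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jump diffusions can generate token sequences by moving through an embedding
space and resetting single coordinates to token embeddings.
\citet{wald2026context} showed that the reset destinations may be drawn from
leave-one-out (LOO) posteriors: if the drift uses the full posterior, the
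process has the prescribed marginals, and these converge to the data law.
We give a half-page proof of this result by applying It\^o's formula to two
test functions. A compactly supported function gives the forward equation
with LOO resets directly, and the rescaled squared distance to the endpoint
gives convergence. The proof needs no intermediate generator, no law of the
last reset time, and no formula for the conditional state law.
Separately, we show that the existence and uniqueness assumptions of the
result always hold, and that the same proof covers state-dependent reset
rates.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A generative model for sequences has to learn how its positions depend on
each other. One way to encourage this is to hide each position's noisy state
from the prediction of its own token. The model then learns a different
posterior from the one that generator matching prescribes
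\citep{holderrieth2025generator}, and one has to prove that sampling still
follows the intended probability path. We ask how much must be known about
the corruption process for such a proof.

Consider random tokens $Y=(Y_1,\ldots,Y_L)$ with noisy embeddings
$X_t=(X_{1,t},\ldots,X_{L,t})$, and let $X_{-i,t}$ be $X_t$ without
position $i$. The two posteriors in question are
\begin{equation}
\begin{aligned}
 p_{i,t}(a\mid x)&=\mathbb P(Y_i=a\mid X_t=x),\\
 q_{i,t}(a\mid x_{-i})&=\mathbb P(Y_i=a\mid X_{-i,t}=x_{-i}).
\end{aligned}
\label{eq:posteriors}
\end{equation}
The second is the leave-one-out (LOO) posterior, which also appears in
discrete diffusion \citep{gourevitch2026loo,casado2026discrete}.
For Brownian bridges with repeated resets,
\citet[Propositions~3.2 and~C.1]{wald2026context} proves that using
$p_{i,t}$ in the drift and $q_{i,t}$ in the resets reproduces the law of
$X_t$, and that this law converges to the embedded data law.
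That proof is the only one we know of.
Appendix~\ref{app:related} discusses further work and the origin of the
tools we use.

Wald's proof has three stages. It derives the forward equation for a
generator with full-posterior resets. It then compares this generator with
the LOO generator by disintegrating the marginal law. Finally, it obtains
convergence from the explicit conditional state law, which is computed as a
Gaussian mixture over the last reset time.

We replace the first two stages by one conditioning step. The reason this
step works is Wald's observation that the state after a reset does not depend
on the erased coordinate. Using the observation before any averaging leaves
no second generator to compare with. We replace the third stage by a
different argument: a reset never increases the distance to the endpoint, so
its contribution can be dropped without knowing when resets occur.

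This note contributes the following:
\begin{itemize}
 \item A short proof of Wald's result under the same assumptions, with the
 same convergence rate (Proposition~\ref{prop:main}). The whole proof is
 Appendix~\ref{app:main}, and it relies only on
 Section~\ref{sec:background}.

 \item A proof that the existence and uniqueness assumptions can be
 omitted (Proposition~\ref{prop:wellposed}). The short proof does not use
 this addition.

 \item An extension to state-dependent reset rates, for which the
 Gaussian-mixture computation does not apply
 (Proposition~\ref{prop:rates}).
\end{itemize}

\section{Conditional paths and their generators}
\label{sec:background}

We follow the notation of \citet{wald2026context}. The vocabulary $\cV$ is
finite, $Y\sim p_{\mathrm{data}}$ takes values in $\cV^L$, and
$e:\cV\to\R^d$ is an embedding. Put $E(y)=(e(y_1),\ldots,e(y_L))$.
For $x\in\R^{dL}$, the vector $x^{i\leftarrow z}$ has $i$th block $z$ and
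agrees with $x$ elsewhere. The gradient in the $i$th block is $\nabla_i$,
while $\nabla$ and $\Delta$ act on all of $\R^{dL}$.

\subsection{The bridge with repeated resets}

Fix $\sigma_d>0$, $\sigma_s\ge0$, and a deterministic rate $\lambda\ge0$
that is integrable on $[0,T]$ for each $T<1$. The conditional path solves,
for $0\le t<1$,
\begin{equation}
 dX_{i,t}=\frac{e(Y_i)-X_{i,t-}}{1-t}\,dt+\sigma_d\,dW_{i,t}
          +\bigl(e(Y_i)-X_{i,t-}\bigr)\,dN_{i,t},
 \qquad X_0\sim\mathcal N(0,\sigma_s^2I_{dL}).
 \label{eq:path}
\end{equation}
The $W_i$ are Brownian motions in $\R^d$, the $N_i$ are Poisson processes of
rate $\lambda(t)$, and these processes, $X_0$, and $Y$ are mutually
independent. Write $p_t=\mathcal L(X_t)$, and let $p_{i,t}$ and $q_{i,t}$
be versions of \eqref{eq:posteriors} for this path.
Given $Y=y$, the generator is
\begin{equation}
 \cA_t^yf(x)=\sum_i\frac{e(y_i)-x_i}{1-t}\cdot\nabla_if(x)
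   +\frac{\sigma_d^2}{2}\Delta f(x)
   +\lambda(t)\sum_i\bigl[f(x^{i\leftarrow e(y_i)})-f(x)\bigr].
 \label{eq:conditional-generator}
\end{equation}

We use It\^o's formula \citep[Chapter~II]{protter2005} in its usual generator
form. If $F(t,x,y)$ is $C^{1,2}$ in $(t,x)\in[0,1)\times\R^{dL}$ and
$F(0,X_0,Y)$ is integrable, then
\begin{equation}
 M_t^F=F(t,X_t,Y)-\int_0^t(\partial_s+\cA_s^Y)F(s,X_s,Y)\,ds
 \label{eq:ito}
\end{equation}
is a local martingale on every $[0,T]$, $T<1$, in the natural filtration
with $Y$ and $X_0$ known at time zero. Indeed, no two clocks ring together,
so $M^F-M_0^F$ is a sum of integrals of left-continuous adapted processes
against $dW_{i,s}$ and $dN_{i,s}-\lambda(s)\,ds$.

\subsection{The contextual generator}

A sampler has no access to $Y$. Wald's generator averages it out with
$p_{i,t}$ in the drift and with $q_{i,t}$ in the resets:
\begin{align}
 \cA_t^{\ctx}f(x)
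 ={}&\sum_i\frac{\sum_ap_{i,t}(a\mid x)e(a)-x_i}{1-t}\cdot\nabla_if(x)
      +\frac{\sigma_d^2}{2}\Delta f(x)\nonumber\\
    &+\lambda(t)\sum_i
      \Bigl[\sum_aq_{i,t}(a\mid x_{-i})f(x^{i\leftarrow e(a)})-f(x)\Bigr].
 \label{eq:contextual-generator}
\end{align}
Probability laws $(\mu_t)_{t\le T}$ solve its \emph{weak forward equation}
if
\begin{equation}
 \int f\,d\mu_t-\int f\,d\mu_0=\int_0^t\!\int\cA_s^{\ctx}f\,d\mu_s\,ds
 \qquad\text{for all }f\in C_c^\infty(\R^{dL}),\ t\le T.
 \label{eq:forward}
\end{equation}
\citet[Proposition~C.1]{wald2026context} makes two assumptions on each
interval $[0,T]$, $T<1$:
\begin{itemize}
 \item[(E)] There is a Markov process $\widehat X$ for this generator,
 started from $p_0$, whose laws solve \eqref{eq:forward}.
 \item[(U)] At most one family of probability laws with $\mu_0=p_0$ solves
 \eqref{eq:forward}.
\end{itemize}

\section{Justifying contextual resets}
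\label{sec:results}

\subsection{Identifying the marginals and their limit}

The following statement is Wald's result, together with the moment bound
from which the limit is deduced there.

\begin{proposition}[Marginals and endpoint; \citealp{wald2026context}]
\label{prop:main}
Under {\rm(E)} and {\rm(U)}, $\mathcal L(\widehat X_t)=p_t$ for all $t<1$.
Furthermore,
\begin{equation}
 \E\|X_t-E(Y)\|^2\le(1-t)^2\,\E\|X_0-E(Y)\|^2+dL\sigma_d^2\,t(1-t),
 \label{eq:rate}
\end{equation}
and $p_t\Rightarrow\mathcal L(E(Y))$ as $t\uparrow1$.
\end{proposition}

The proof in Appendix~\ref{app:main} inserts
\[
 F=f(x)\qquad\text{and}\qquad F=\frac{\|x-E(y)\|^2}{(1-t)^2}
\]
into \eqref{eq:ito}. For the first choice, the state after a reset at
position $i$ is a function of $(Y_i,X_{-i,t})$, so averaging over $Y_i$
produces $q_{i,t}$ by definition. For the second, the time derivative
cancels the drift and the reset term is nonpositive.
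Table~\ref{tab:comparison} lists the steps that this removes.

\begin{table}[ht]
\centering
\small
\caption{Steps used in addition to It\^o's formula and the assumptions (E)
and (U). Claim and lemma numbers refer to \citet{wald2026context}.}
\label{tab:comparison}
\begin{tabular}{@{}p{0.12\linewidth}p{0.53\linewidth}p{0.27\linewidth}@{}}
\toprule
Conclusion & Original proof & This proof\\
\midrule
Marginals
& Derive the forward equation for an intermediate generator (Claim~1).
  Subtract the generators, disintegrate $p_t$ over $x_{-i}$, and integrate
  $p_{i,t}$ to $q_{i,t}$ (Claim~2).
& Apply the definitions \eqref{eq:posteriors} term by term.\\
\addlinespace
Limit
& Solve the SDE between resets, find the law of the last reset time, and
  use independence to obtain a Gaussian mixture (Lemma~B.1).
  Bound the moments of its components.
& Apply the generator to one quadratic function.\\
\bottomrule
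\end{tabular}
\end{table}

\begin{remark}[Why the drift is different]
The drift term $e(Y_i)\cdot\nabla_if(X_t)$ still contains $X_{i,t}$, so the
same step gives the full posterior there. Wald's Example~C.2 shows that a
LOO drift can indeed change the marginals.
\end{remark}

\subsection{Removing the assumptions}

The diffusion is nondegenerate, and the posteriors enter
\eqref{eq:contextual-generator} only through bounded quantities.
These two facts imply (E) and (U), without any continuity of the posteriors.

\begin{proposition}[Existence and uniqueness]
\label{prop:wellposed}
Let $m_t(x)\in\R^{dL}$ and $k_{i,t}(a\mid x)\ge0$ be Borel in $(t,x)$, with
$m$ bounded and $\sum_ak_{i,t}(a\mid x)\le\lambda(t)$. Then {\rm(E)} and
{\rm(U)} hold with $\cA_t^{\ctx}$ replaced by
\begin{equation}
 \cB_tf(x)=\frac{m_t(x)-x}{1-t}\cdot\nabla f(x)
   +\frac{\sigma_d^2}{2}\Delta f(x)
   +\sum_{i,a}k_{i,t}(a\mid x)\bigl[f(x^{i\leftarrow e(a)})-f(x)\bigr].
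 \label{eq:general-generator}
\end{equation}
In particular, they hold for $\cA_t^{\ctx}$ with any versions of the
posteriors that are Borel in $(t,x)$, and such versions exist.
\end{proposition}
Appendix~\ref{app:wellposed} contains the proof.

\subsection{Allowing state-dependent rates}

\citet{wald2026context} leaves marginal-preservation conditions for adaptive
reset rates to future work. Our proof supplies one, because it never
conditions on reset times. Take Borel rates
$0\le\lambda_i(t,x,y)\le\lambda(t)$ and modify \eqref{eq:path} so that a
ring of $N_i$ causes a reset only with probability
$\lambda_i(t,X_{t-},Y)/\lambda(t)$. For this modified path, put
$R_{i,t}=\lambda_i(t,X_t,Y)$ and choose jointly Borel versions of
\begin{equation}
 r_{i,t}(x)=\E[R_{i,t}\mid X_t=x],\qquad
 \widetilde q_{i,t}(a\mid x_{-i})
 =\frac{\E[R_{i,t}\mathbf 1\{Y_i=a\}\mid X_{-i,t}=x_{-i}]}
       {\E[R_{i,t}\mid X_{-i,t}=x_{-i}]}.
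 \label{eq:weighted}
\end{equation}
We take $0\le r_{i,t}\le\lambda(t)$, and we take $\widetilde q_{i,t}$ to be
a probability vector everywhere, uniform where the denominator vanishes.

\begin{proposition}[Rate-weighted LOO resets]
\label{prop:rates}
For the modified path, let $m_t(x)=\E[E(Y)\mid X_t=x]$ and
$k_{i,t}(a\mid x)=r_{i,t}(x)\,\widetilde q_{i,t}(a\mid x_{-i})$.
The process with generator \eqref{eq:general-generator} and initial law
$p_0$ has law $\mathcal L(X_t)$ for all $t<1$, and \eqref{eq:rate} holds.
\end{proposition}
Thus the decision to reset may use $x_i$ while the destination uses only the
context. The proof is in Appendix~\ref{app:rates}.

\section{Conclusion}

Two properties of a reset account for Proposition~\ref{prop:main}: it erases
the old coordinate, and on the conditional path it does not move the state
away from the endpoint. Each property is captured by one test function.

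\textbf{Limitations and future work.}
Wald's Gaussian mixture is not needed for the proposition, but it remains the
basis for simulation-free training and likelihood completion.
State-dependent rates change the conditional path, and we give no
simulation-free sampler for the modified path. Our marginal-preservation
results concern exact posteriors in continuous time; they do not bound
learning or discretization errors.

\appendix

\section{Extended related work}
\label{app:related}

\paragraph{LOO posteriors.}
\citet{gourevitch2026loo} and \citet{casado2026discrete} relate the LOO
posterior to the denoiser and the score on discrete state spaces.
The path \eqref{eq:path}, the generator \eqref{eq:contextual-generator},
and the statement of Proposition~\ref{prop:main} are taken from
\citet{wald2026context}. We also keep that paper's plan of identifying the
marginals through the weak forward equation.

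\paragraph{Matching marginals by conditioning.}
Conditioning the coefficients in It\^o's formula on the current state is the
method of Markovian projection \citep{gyongy1986}, extended to jumps by
\citet{bentata2009} and \citet{larsson2024}. Generator matching applies it
to generative models \citep{holderrieth2025generator,billera2026latent}.
These projections condition every term on the whole state. In
Appendix~\ref{app:main}, each term is conditioned only on the coordinates
that it contains.

\paragraph{Lyapunov functions and bridges.}
Bounding moments by a supermartingale is the classical Lyapunov method
\citep{khasminskii2012}, and $1/(1-t)$ is the usual integrating factor for a
Brownian bridge. \citet{bock2025} use a second-moment equation to prove
terminal convergence for bridge-type equations without resets.

\paragraph{Measurable coefficients.}
Proposition~\ref{prop:wellposed} applies standard perturbation methods:
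Duhamel's formula with a Gaussian gradient bound for uniqueness, and
insertion of jumps into a diffusion for existence. Related results for
martingale problems appear in \citet{stroock1975},
\citet[Section~4.10]{ethier1986}, and \citet{kuhn2021}.
Uniqueness does need an argument, since it can fail for general averaged
generators \citep{billera2026latent}.

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:main}}
\label{app:main}

\begin{proof}
Fix $t\le T<1$.

\textbf{Marginals.}
Take $F=f\in C_c^\infty(\R^{dL})$ in \eqref{eq:ito}. On $[0,T]$ we have
$\|\cA_s^yf\|_\infty\le C(1+\lambda(s))$, with $C$ independent of $s$ and
$y$. Hence $M^f$ is bounded, and so it is a martingale.
The endpoint $Y$ enters $\cA_s^Yf(X_s)$ in two kinds of terms, and
\eqref{eq:posteriors} gives
\begin{align*}
 \E\bigl[e(Y_i)\cdot\nabla_if(X_s)\bigr]
  &=\E\sum_ap_{i,s}(a\mid X_s)\,e(a)\cdot\nabla_if(X_s),\\
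 \E\bigl[f(X_s^{i\leftarrow e(Y_i)})\bigr]
  &=\E\sum_aq_{i,s}(a\mid X_{-i,s})\,f(X_s^{i\leftarrow e(a)}),
\end{align*}
because the integrands on the left are bounded functions of $(Y_i,X_s)$ and
of $(Y_i,X_{-i,s})$, respectively. Thus
$\E\,\cA_s^Yf(X_s)=\E\,\cA_s^{\ctx}f(X_s)$, and by Fubini's theorem
$\E M_t^f=\E M_0^f$ is equation \eqref{eq:forward} for $(p_t)$.
By (E) and (U), $\mathcal L(\widehat X_t)=p_t$.

\textbf{Limit.}
Take $F(s,x,y)=\|x-E(y)\|^2/(1-s)^2$. Its time derivative is $2F/(1-s)$,
and the drift contributes $-2F/(1-s)$. A reset at position $i$ deletes the
$i$th block of the squared norm, so the resets together contribute
$-\lambda(s)F$. Therefore
\[
 (\partial_s+\cA_s^y)F=\frac{dL\sigma_d^2}{(1-s)^2}-\lambda(s)F
 \le\frac{dL\sigma_d^2}{(1-s)^2},
 \qquad\text{and so}\qquad
 M_t^F\ge F(t,X_t,Y)-\frac{dL\sigma_d^2\,t}{1-t}.
\]
Since $F\ge0$, the local martingale $M^F$ is bounded below on $[0,T]$, and
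Fatou's lemma gives $\E M_t^F\le\E M_0^F=\E\|X_0-E(Y)\|^2<\infty$.
Multiplying by $(1-t)^2$ yields \eqref{eq:rate}. Hence $X_t\to E(Y)$ in
$L^2$, and therefore in law, as $t\uparrow1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:wellposed}}
\label{app:wellposed}

For existence we use the following classical fact
\citep[Theorem~7.2.1]{stroock1979}. If $\beta$ is bounded and Borel and
$\sigma_d>0$, then $dZ_\theta=\beta(\theta,Z_\theta)\,d\theta
+\sigma_d\,dW_\theta$ has a weak solution, unique in law, from every initial
time and state, and these laws form a measurable strong Markov family.

\begin{proof}
Fix $T<1$.

\textbf{Existence.}
Let $Z$ be as above with
$\beta(\theta,z)=m_{\theta/(1+\theta)}(z/(1+\theta))$. Then
$(1-t)Z_{t/(1-t)}$ is a Markov diffusion whose generator is the continuous
part of $\cB_t$. Start from $p_0$ and run this diffusion between the rings of
$L$ independent Poisson clocks of rate $\lambda$. When clock $i$ rings at
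time $s$ in state $x$, move to $x^{i\leftarrow e(a)}$ with probability
$k_{i,s}(a\mid x)/\lambda(s)$, where $0/0=0$, and otherwise stay at $x$.
There are finitely many rings in $[0,T]$. The resulting process is Markov,
because the diffusion is Markov and the clocks have independent increments.
For $f\in C_c^\infty$, It\^o's formula between rings gives the continuous
terms of the forward equation. Averaging over the move at each ring and
replacing the clocks by their compensators $\lambda(s)\,ds$ gives the jump
terms. This proves (E).

\textbf{Uniqueness.}
Let $\rho_s$ be the difference of two solutions with the same initial law.
Write $\rho_s(g)=\int g\,d\rho_s$. Its total variation norm is
\[
 \|\rho_s\|_{\mathrm{TV}}
 =\sup\{|\rho_s(f)|:f\in C_c^\infty,\ \|f\|_\infty\le1\}\le2.
\]
For $s\le T$,
\begin{equation}
 \|\cB_sg\|_\infty\le C(1+\lambda(s))
 \sup_x\bigl(|g(x)|+(1+\|x\|)\|\nabla g(x)\|+|\Delta g(x)|\bigr).
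 \label{eq:seminorm}
\end{equation}
By density, the forward equation thus holds for every Schwartz function $g$.
In particular, $s\mapsto\rho_s(g)$ is continuous.

Fix $t\in(0,T]$ and $f\in C_c^\infty$ with $\|f\|_\infty\le1$.
For $s\le t$ and $\xi\sim\mathcal N(0,I_{dL})$, set
\[
 u_s(x)=\E f(\alpha_sx+\sqrt{v_s}\,\xi),\qquad
 \alpha_s=\frac{1-t}{1-s},\qquad v_s=\sigma_d^2(t-s)\alpha_s.
\]
Then $u_t=f$ and $\|u_s\|_\infty\le1$. From $\alpha_s'=\alpha_s/(1-s)$ and
$v_s'=-\sigma_d^2\alpha_s^2$ we get
\[
 \partial_su_s=\frac{x\cdot\nabla u_s}{1-s}-\frac{\sigma_d^2}{2}\Delta u_s,
\]
so only the terms containing $m$ and $k$ remain in $(\partial_s+\cB_s)u_s$.
For $s<t$, Gaussian integration by parts gives
$\nabla u_s(x)=\alpha_sv_s^{-1/2}\,\E[f(\alpha_sx+\sqrt{v_s}\,\xi)\,\xi]$,
which has norm at most $1/(\sigma_d\sqrt{t-s})$. Hence
\begin{equation}
 \|(\partial_s+\cB_s)u_s\|_\infty\le\frac{K}{\sqrt{t-s}}+2L\lambda(s),
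 \qquad K=\frac{\sup\|m\|}{\sigma_d(1-T)}.
 \label{eq:remainder}
\end{equation}
Both $u_s$ and $\partial_su_s$ are continuous maps from $[0,t]$ to the
Schwartz space. For $0\le s'<s''\le t$, the forward equation for $u_{s'}$
gives
\[
 \rho_{s''}(u_{s''})-\rho_{s'}(u_{s'})
 =\int_{s'}^{s''}\bigl[\rho_{s''}(\partial_su_s)
                       +\rho_s(\cB_su_{s'})\bigr]\,ds.
\]
Sum over a partition of $[0,t]$ and let its mesh tend to zero.
By \eqref{eq:seminorm} and dominated convergence,
\begin{equation}
 \rho_t(f)=\int_0^t\rho_s\bigl((\partial_s+\cB_s)u_s\bigr)\,ds.
 \label{eq:duhamel}
\end{equation}
Choose $h>0$ such that $2K\sqrt h+2L\int_I\lambda(s)\,ds\le1/2$ for all
intervals $I\subset[0,T]$ of length at most $h$. Suppose that $\rho$ vanishes
on $[0,t_0]$, as it does for $t_0=0$, and let $D$ be the supremum of
$\|\rho_t\|_{\mathrm{TV}}$ over $t\le\min(t_0+h,T)$.
Equations \eqref{eq:remainder} and \eqref{eq:duhamel} give $D\le D/2$, so
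$D=0$. Finitely many such steps prove (U).

\textbf{The contextual generator.}
We have $\cA_t^{\ctx}=\cB_t$ when the $i$th block of $m_t(x)$ is
$\sum_ap_{i,t}(a\mid x)e(a)$ and
$k_{i,t}(a\mid x)=\lambda(t)q_{i,t}(a\mid x_{-i})$.
To obtain a jointly Borel version, define $p_{i,t}(\cdot\mid x)$ as
$\lim_n\mathbb P(Y_i\in\cdot\mid\|X_t-x\|<1/n)$ where this limit is defined,
and as the uniform law elsewhere. It is Borel in $(t,x)$ by Fubini's theorem.
For every $t$ it is a version of the posterior, by the Lebesgue--Besicovitch
differentiation theorem. The same construction applies to $q_{i,t}$ and to
the conditional expectations in \eqref{eq:weighted}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rates}}
\label{app:rates}

\begin{proof}
For the modified path, \eqref{eq:ito} holds with $\lambda_i(t,x,y)$ in place
of $\lambda(t)$ in the $i$th reset term of
\eqref{eq:conditional-generator}. We repeat Appendix~\ref{app:main}, where
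only the reset terms change. By \eqref{eq:weighted},
$\E[R_{i,s}f(X_s)]=\E[r_{i,s}(X_s)f(X_s)]$ and
\begin{align*}
 \E\bigl[R_{i,s}f(X_s^{i\leftarrow e(Y_i)})\bigr]
 &=\sum_a\E\bigl[R_{i,s}\,\widetilde q_{i,s}(a\mid X_{-i,s})
                 f(X_s^{i\leftarrow e(a)})\bigr]\\
 &=\sum_a\E\bigl[k_{i,s}(a\mid X_s)f(X_s^{i\leftarrow e(a)})\bigr].
\end{align*}
The first equality follows by conditioning both sides on $X_{-i,s}$, and the
second by conditioning on $X_s$. Thus the laws of $X_t$ solve the forward
equation for $\cB_t$, and Proposition~\ref{prop:wellposed} identifies them
with the laws of the generated process. For the quadratic test function,
every reset term is still nonpositive, so \eqref{eq:rate} follows as before.
\end{proof}

\end{document}
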